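# The Number of Scenario Subproblems in Structured Convex Optimization with Inexact First-Order Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a known nonnegative convex function plus the mean of $N$ nonnegative Lipschitz convex scenario functions on a bounded domain in $\mathbb R^n$. Each scenario has its own oracle with on-demand accuracy. Cutting-plane methods use $\tilde O(Nn)$ scenario calls. We prove that a randomized method reaches the accuracy of the oracles, up to an additive $\varepsilon$, with $\tilde O(n\sqrt N+Nn^{2/3})$ calls, with only polylogarithmic dependence on $1/\varepsilon$ and the Lipschitz constant. For oracles with a fixed positive relative tolerance, this is optimal up to logarithmic factors for every $n$ and every $N\ge2$. If each scenario depends on only $d$ known linear forms and a fixed extra relative error is allowed, $\tilde O(n\sqrt N+Nd^{2/3})$ calls suffice. This is optimal in the same sense when $N\ge n^2/d^{4/3}$. Only oracle calls are counted: the method comes from a minimax argument, and no efficient running time is claimed.

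**Keywords:** nonsmooth convex optimization; on-demand accuracy; two-stage stochastic programming; oracle complexity

## 1. Introduction

The subject of this paper is the problem
$$F_*:=\min_{x\in\mathbb R^n}\Big\{F(x):=h(x)+\sum_{i=1}^Np_iV_i(T_ix)\Big\}.\tag{1}$$
The convex function $h$, the probabilities $p_i>0$ and the matrices $T_i\in\mathbb R^{d_i\times n}$ are known. Information on a convex function $V_i$ is obtained by approximately solving a subproblem.

**Example 1** *(Two-stage stochastic programming).* Let $V_i(y)=\min\{\langle q,\pi\rangle:R\pi=b_i-y,\ \pi\ge0\}$ with $q\ge0$. Every dual feasible point gives a cut. A solver can stop when the dual value exceeds a target or the relative duality gap is small.

**Example 2** *(Regularized risk minimization).* Here $h$ is a regularizer and $V_i$ is a loss defined by a maximization over many labels. An approximation scheme for that maximization gives cuts with a relative error.

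Oracles with on-demand accuracy are due to de Oliveira and Sagastizábal [1]. Tang, Li, Dong and He [2] extended Kiwiel's alternating linearization bundle method [3] to these oracles, proved convergence, and tested it on two-stage programs. Incremental bundle methods [4] try to skip some scenarios altogether. The purpose of all this work is to save subproblem solves, so we ask how many are really needed. The bounds known to us are the following.

- Cutting-plane methods [5,6] evaluate all scenarios at $\tilde O(n)$ points, for $\tilde O(Nn)$ calls.
- Dong, Jiang, Lee, Padmanabhan and Ye [7] use $\tilde O(\sum_id_i)$ exact calls when the $T_i$ select coordinates. This is again $\tilde O(Nn)$ for $d_i=n$.
- Dimension-free bounds for sums [8] and maxima [9] grow polynomially with the ratio of the Lipschitz constant to the accuracy.

For a fixed positive relative tolerance, we show that the answer is
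$$\tilde\Theta\big(n\sqrt N+Nn^{2/3}\big)\qquad\text{for all }n\ge1,\ N\ge2 .$$
For $N=n$, roughly the regime of the experiments in [2], this is $n^{5/3}$ instead of $n^2$. The upper bound also covers exact oracles and absolute errors, although we claim no optimality for those. With a fixed extra relative error, we also obtain $\tilde O(n\sqrt N+\sum_id_i^{2/3})$ calls.

Our method averages the posterior means of the unknown solution. Two facts make it work. First, only $\tilde O(n+N)$ cuts pass near the posterior mean in expectation, whatever the prior. Second, query points can be chosen so that the corrections demanded by one scenario form a martingale, and therefore largely cancel.

Several ingredients have precedents. The passage to a Bayesian problem is used in bandit optimization [10], and fixed points are used similarly in calibration [11]. Visiting troublesome components more often goes back to Clarkson [12]. We use Lewis's position [13], Minkowski's variational problem [14] and the characteristic function of a cone [15]. The lower bound combines a chain spread over components [8] with a wall function [16].

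Section 2 specifies the oracles. Section 3 presents the method and Section 4 proves the upper bounds. Section 5 proves the lower bound. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences.

## 2. Preliminaries

We assume that $h\ge0$ is closed, proper and convex, and that $X:=\operatorname{dom}h$ lies in the unit ball. Each $T_i$ has $d_i\ge1$ orthonormal rows. Each $V_i:T_iX\to[0,M]$ is convex and $M$-Lipschitz.

A *call* specifies a scenario $i$, a point $y\in T_iX$ and a target $\gamma\in\mathbb R\cup\{+\infty\}$. It returns an affine function $\ell$, with slope of norm at most $M$, such that
$$\ell\le V_i\ \text{ on }T_iX,\qquad V_i(y)\le(1+\eta)\ell(y)+\zeta\ \text{ whenever }\ell(y)\le\gamma .\tag{2}$$
Here $\eta\in[0,1]$ is a relative tolerance and $\zeta\ge0$ is an absolute one. With $\eta=0$, this is the oracle of [1,2] applied to one scenario. Answers may depend on earlier calls. By conditioning, we may assume that the oracle is deterministic.

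We use Davis's inequality [17]: for a martingale $(Z_t)$ in a Hilbert space,
$$\mathbb E\max_t\|Z_t-Z_0\|\quad\text{and}\quad\mathbb E\Big(\sum_t\|Z_t-Z_{t-1}\|^2\Big)^{1/2}\tag{3}$$
agree up to an absolute constant factor. We also need two concentration facts for finite adapted sequences. Write $\mathbb E_{t-1}$ for expectation given the past.

**Lemma 1.** *Let $\Lambda\ge1$.*

*(i) If $\chi_t\in[0,1]$, then $\sum\mathbb E_{t-1}\chi_t\le2\sum\chi_t+2\Lambda$, except with probability $e^{-\Lambda}$.*

*(ii) Let $U_t$ have norm at most one in a Euclidean space of dimension at most $n+1$. Except with probability $(n+3)e^{-\Lambda}$, the bound $\sum\|U_t\|^2\le2$ implies $\|\sum(U_t-\mathbb E_{t-1}U_t)\|\le C\Lambda$.*

**Proof.** Part (i) holds because $\exp\sum(\frac12\mathbb E_{t-1}\chi_t-\chi_t)$ is a supermartingale. For (ii), part (i) bounds the predictable variance by $\sigma^2=4+2\Lambda$. By Freedman's inequality for vectors [18], the probability of variance at most $\sigma^2$ and deviation at least $s$ is at most $(n+2)\exp(-s^2/(2\sigma^2+4s/3))$. □

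## 3. The Posterior Averaging Method

Rescale so that $M=1$. Extend $V_i$ to a convex 1-Lipschitz function on $\mathbb R^{d_i}$, and put $W_i:=(V_i-\zeta)/(1+\eta)$. Until Theorem 1, we use the accuracy condition in (2) only through the following property:
$$W_i\text{ is convex and 1-Lipschitz, and }\ \ell(y)\le\gamma\ \Longrightarrow\ W_i(y)\le\gamma .\tag{4}$$
An *instance* consists of the functions $V_i,W_i$ and the oracle.

Fix a level $\lambda\ge\min h$ and parameters $\delta,\tau\in(0,\frac12]$. With $C_0$ a large constant, set
$$m:=n+N,\qquad\Lambda:=C_0\log\frac m{\delta\tau},\qquad Q:=n\sqrt N+\sum_id_i^{2/3}.$$
Write points of $\mathbb R^m$ as $z=(z_x,z_1,\dots,z_N)$, and define
$$\Pi_iz:=(T_iz_x,z_i),\qquad K_i:=\{(y,u):W_i(y)\le u+9\tau\}.$$

**Probes.** A probe of scenario $i$ at $(y,u)$ either *accepts*, in which case $(y,u)\in K_i$, or *rejects*. A rejection returns an affine function $s$ that is negative at $(y,u)$ and nonnegative within distance $\tau$ of the graph of $V_i$ over $T_iX$.

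A probe needs at most one call. If $(y,u)$ is farther than $\tau$ from $T_iX\times[0,1]$, separate it from that neighborhood without a call. Otherwise, call the oracle at a point $y'$ of a fixed finite net of $T_iX$ with $\|y'-y\|\le2\tau$. Use the target $\gamma\in\tau\mathbb Z\cap[u+6\tau,u+7\tau)$.

If $\ell(y')\le\gamma$, accept; this is justified by (4). If not, round $\ell$ to a member $\tilde\ell$ of a fixed finite family of 1-Lipschitz affine functions, with error at most $\tau$ on the unit ball. Return $s(\bar y,\bar u)=\bar u-\tilde\ell(\bar y)+3\tau$. Thus only finitely many calls and rounded answers are possible.

**The posterior.** The method is given a finitely supported prior on instances with $F_*\le\lambda$. We remove the prior in Section 4. For each instance fix a minimizer $x^*$, and let
$$Y:=\big(x^*,V_1(T_1x^*),\dots,V_N(T_Nx^*)\big)+\tau\theta ,$$
where $\theta$ is an independent uniform signed coordinate vector in $\mathbb R^m$.

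Let $\mu$ be the current posterior, and put $z:=\mathbb E_\mu Y$. Let $\tilde Y:=Y-Y'$, where $Y'$ is an independent posterior copy of $Y$. Jensen's inequality gives
$$z_i\ge0,\qquad h(z_x)+\sum_ip_iz_i\le\lambda .\tag{5}$$
No answer reveals anything about $\theta$. Hence every seminorm $\nu$ satisfies
$$\mathbb E_\mu\nu(\tilde Y)\ge\mathbb E_\mu\nu(Y-z)\ge\frac\tau m\max_{\|v\|=1}\nu(v).\tag{6}$$

**Metrics.** Put $T_0:=I$ and $d_0:=n$. For $j=0,\dots,N$ we keep an invertible $d_j\times d_j$ matrix $A_j$, initially $I$. At the start and after each posterior update, we replace $A_j$ by a minimizer of
$$\Theta_j(A):=\mathbb E_\mu\|AT_j\tilde Y_x\|-\log|\det A|\quad\text{subject to }A^TA\succeq A_j^TA_j .\tag{7}$$
A minimizer exists by (6). With $0/0:=0$, define
$$q_j:=A_jT_j\tilde Y_x,\qquad S_j:=\mathbb E_\mu\frac{q_jq_j^T}{\|q_j\|},\qquad L_j\xi:=\mathbb E_\mu\Big[\tilde Y\,\frac{\langle q_j,S_j^{-1}\xi\rangle}{\|q_j\|}\Big].$$
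Note that $T_j(L_j\xi)_x=A_j^{-1}\xi$.

**Lemma 2.** *(i) $S_j\succeq I$.*

*(ii) At any bounded stopping time, the expectation of $\mathbb E_\mu\|q_j\|$ is at most $Cd_j\Lambda$.*

*(iii) Let $g:=L_0\xi_0+L_i\xi_i+\tau m^{-2}\xi$, where $\xi_0,\xi_i,\xi$ are independent standard Gaussian vectors. With probability at least $0.9$,*
$$|\langle a,g\rangle|\le5\Lambda\,\mathbb E_\mu|\langle a,\tilde Y\rangle|\quad\text{for all }a\in\mathbb R^m.\tag{8}$$

**Proof.** (i) For a unit vector $v$ and $t\ge0$, the matrix $(I+tvv^T)A_j$ is feasible in (7). The derivative of $\Theta_j$ at $t=0$ is $v^TS_jv-1$, which must be nonnegative.

(ii) Two independent real variables with distribution function $G$ have mean distance $2\int G(1-G)$, which is concave in their law. A Euclidean norm is an average of absolute values of linear forms, so $\Theta_j(A)$ is concave in $\mu$. Minimization only lowers $\Theta_j$. Thus $\Theta_j(A_j)$ is a supermartingale with initial value at most 4. By (6),
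$$\log|\det A_j|\le d_j\log\big(m\tau^{-1}\mathbb E_\mu\|q_j\|\big)\le\tfrac12\mathbb E_\mu\|q_j\|+Cd_j\Lambda ,$$
and the claim follows.

(iii) By (i), the coefficient of $\tilde Y$ in $L_j\xi_j$ is Gaussian with variance at most one. Coefficients of size at most $\Lambda$ contribute at most $\Lambda\mathbb E_\mu|\langle a,\tilde Y\rangle|$ to $|\langle a,L_j\xi_j\rangle|$. The others contribute a vector of expected norm at most $C\sqrt m\,e^{-\Lambda^2/2}$. With probability at least $0.9$, both remainder vectors have norm at most $\tau/m$ and $\|\xi\|\le\Lambda m$. Now apply (6). □

On $\mathbb R^{d_i}$ define the Euclidean norm
$$\|y\|_i:=\min\big\{(\|\xi_0\|^2+\|\xi_i\|^2)^{1/2}:\ y=T_iA_0^{-1}\xi_0+A_i^{-1}\xi_i\big\}.$$
It is nondecreasing in time, and $\|T_ix\|_i\le\min\{\|A_0x\|,\|A_iT_ix\|\}$.

**Tests and visits.** A *test* of scenario $i$ with center $w$ draws $g$ conditioned on (8). It sets $e:=\Pi_ig/(40\Lambda)$, probes $w+e$ and $w-e$, and updates the posterior. The test *passes* if both probes accept.

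Let $\pi(w)$ be the probability of passing given the instance, and let $\bar\pi(w):=\mathbb E_\mu\pi(w)$. We choose $w$ so that
$$w=\mathbb E_\mu[\omega\,\Pi_iY],\qquad\omega:=\frac{\pi(w)+(\frac12-\bar\pi(w))_+}{\max\{\bar\pi(w),\frac12\}} .\tag{9}$$
Here $0\le\omega\le3$ and $\mathbb E_\mu\omega=1$.

Such a center exists. Indeed, $\pi(w)$ is a finite sum of terms $\Pr(w+e\in E,\ w-e\in E')$ with Borel sets $E,E'$. These terms are continuous in $w$ because $e$ has a density. So Brouwer's theorem applies on the convex hull of the support of $\Pi_iY$.

A test is *final* if it passes and $\bar\pi(w)\ge\frac12$. A *visit* to $i$ repeats tests until one is final, and stores that test's center as $w_i$. A visit is *slow* if its first test is not final.

**Lemma 3.** *(i) If a test passes, then $w\in K_i$.*

*(ii) Given the past and only the further fact that the test is final, the mean of $\Pi_iY$ is $w$.*

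*(iii) For any fixed instance, a test passes with probability at most $1/9$ unless*
$$w+\big(y,\tfrac\delta2(z_i+\tau)\big)\in K_i\quad\text{whenever }\|y\|_i\le\delta/(640\Lambda).\tag{10}$$

**Proof.** Part (i) follows from convexity, and (ii) follows from (9).

For (iii), let $\Gamma$ be the covariance of $e$ before conditioning. Suppose $K_i$ does not contain $\{w+\frac18\Gamma^{1/2}v:\|v\|\le1\}$. By separation, passing then requires some linear form of $e$ to lie within $1/8$ of its standard deviation from zero. This has conditional probability at most $0.1/0.9$.

Otherwise, $K_i$ contains $w+\Pi_i(L_0\xi_0+L_i\xi_i)$ whenever $\|(\xi_0,\xi_i)\|\le1/(320\Lambda)$. The first part of this displacement is $T_iA_0^{-1}\xi_0+A_i^{-1}\xi_i$. Its last coordinate is at most
$$(\|\xi_0\|+\|\xi_i\|)\,\mathbb E_\mu|\tilde Y_i|\le3\|(\xi_0,\xi_i)\|(z_i+\tau).$$
Since $K_i$ is an epigraph, (10) follows. □

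Set $B:=\lceil\log_2(3/\tau)\rceil$, $\kappa:=C_1\Lambda^3/\delta$ and $H:=\lceil C_2\kappa\Lambda^3Q\rceil$, with large constants $C_1,C_2$.

---

**Algorithm 1** Posterior averaging method

**Step 0** (Initialization). Let $\mu$ be the prior, compute the $A_j$, and set $b:=0$.

**Step 1** (New block). Put $\hat z^b:=z$. Using the current metrics, freeze for this block the norms
$$|(y,u)|_i^2:=\|y\|_i^2+u^2/(\hat z^b_i+\tau)^2 .$$
Visit every scenario once.

**Step 2** (Forced visits). While some $i$ has $|w_i-\Pi_iz|_i>D_i$, visit it.

**Step 3** (Random visit). If $\kappa\sum_iD_i>H$, give up. Record the current mean as $z^t$. Select scenario $i$ with probability $\kappa D_i/H$, and none with the remaining probability. Visit the selected scenario and record its *move* $v:=w_i-\Pi_iz^t$.

**Step 4** (Loop). Return to Step 2 until Step 3 has run $H$ times in this block. Let $\bar z^b$ be the average of the $H$ recorded means. If $b<B$, increase $b$ and go to Step 1.

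**Step 5** (Output). Return $\bar x:=\sum_b\alpha_b\bar z^b_x$, where $\alpha_b:=2^b/(2^{B+1}-1)$.

At all times, $D_i\in\{1,2,4,\dots\}$ is the least value that bounds the following quantities for scenario $i$ in the current block:

- the number of forced visits and slow random visits;
- $(\sum|v|_i^2)^{1/2}$, summed over its moves;
- the norm $|\cdot|_i$ of every initial partial sum of its moves.

The algorithm also gives up if an answer has posterior probability zero, or if it needs more than $2(B+1)H$ tests.

---

**Remark 1.** The algorithm makes at most $C\Lambda^7Q/\delta$ calls. It is well defined even when the actual instance lies outside the support of the prior.

## 4. Convergence and Complexity

We first bound the number of tests that do not end a visit.

**Lemma 4.** *If the instance is drawn from the prior, the expected number of nonfinal tests is at most $Cm\Lambda$.*

**Proof.** Identify affine functions on $\mathbb R^m$ with their coefficient vectors in $\mathbb R^{m+1}$. Write $\mathbb E_\mu s$ for $\mathbb E_\mu s(Y)$. Let $\mathcal C(\mu)$ be the cone of affine functions that are nonnegative on the support of $Y$. Define
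$$\Phi(\mu):=\max_K\Big\{\log\operatorname{vol}K-\mathbb E_\mu\max_{s\in K}s(Y)\Big\},\qquad\Psi(\mu):=\log\int_{\mathcal C(\mu)}e^{-\mathbb E_\mu\sigma}\,d\sigma ,$$
where $K$ ranges over origin-symmetric convex bodies.

Because of $\theta$, both $\mathbb E_\mu|s|$ and $\max|s(Y)|$ are within a factor $(m/\tau)^C$ of $\|s\|$. Also, $\mathcal C(\mu)$ contains a ball of radius $c/\sqrt m$ around the constant function 1. It follows that the maximum is attained and that $|\Phi|,|\Psi|\le Cm\Lambda$.

It therefore suffices to show that each test raises $\Phi+\Psi$, in expectation, by at least $c$ times its probability of being nonfinal. Let $\mu'$ be the posterior after the test. Its average is $\mu$.

*The gain in $\Phi$.* Let $K$ be optimal for $\mu$, and put
$$\Delta(\mu'):=\Phi(\mu')-\log\operatorname{vol}K+\mathbb E_{\mu'}\max_{s\in K}s(Y).$$
This function is convex and nonnegative, and it vanishes at $\mu$. Its expectation is the expected gain in $\Phi$.

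For an affine $s$, there is a number $\rho$ such that $\operatorname{vol}(K+t[-s,s])=(1+t\rho)\operatorname{vol}K$ for all $t\ge0$. By considering chords parallel to $s$, the body $K_t:=(K+ts)\cap(K-ts)$ has volume at least $(1-t\rho)\operatorname{vol}K$. Moreover, $K_t+t[-s,s]\subseteq K$. Optimality of $K$, as $t\downarrow0$, gives $\rho\ge\mathbb E_\mu|s|$.

Using $K+t[-s,s]$ as a candidate for $\mu'$ gives $\Delta(\mu')\ge\log(1+t\mathbb E_\mu|s|)-t\mathbb E_{\mu'}|s|$. Hence
$$\mathbb E_{\mu'}|s|<0.9\,\mathbb E_\mu|s|\ \text{ for some }s\quad\Longrightarrow\quad\Delta(\mu')\ge c.\tag{11}$$

*The gain in $\Psi$.* Let $P,P'$ be the probability laws obtained by normalizing the integrands for $\mu,\mu'$. Since $\mathcal C(\mu)\subseteq\mathcal C(\mu')$,
$$\mathrm{KL}(P\|P')=\Psi(\mu')-\Psi(\mu)+\int(\mathbb E_{\mu'}\sigma-\mathbb E_\mu\sigma)\,dP(\sigma).$$
The last term has mean zero. We claim that
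$$0\ne s\in\mathcal C(\mu'),\quad\mathbb E_\mu s<0.9\,\mathbb E_{\mu'}s\quad\Longrightarrow\quad\mathrm{KL}(P\|P')\ge c.\tag{12}$$

Scale so that $\mathbb E_{\mu'}s=1$, and condition on a line parallel to $s$. With a suitable origin on this line, $P'$ is the standard exponential law. The law $P$ has density proportional to $e^{-at}$ on an interval, where $a=\mathbb E_\mu s<0.9$.

Either $P$ gives zero mass to one of $[0,1]$ and $[3,4]$, or $P([2,3])/P([1,2])=e^{-a}>e^{-0.9}$. For $P'$ this ratio is $e^{-1}$. So the conditional laws have total variation distance at least $c$. Pinsker's inequality and the chain rule prove (12).

*Combining the gains.* Let $\mu^+$ be the average of $\mu'$ over passing outcomes. By (9), $\omega\mu$ is a mixture of $\mu^+$ and $\mu$, with weight at most $2\bar\pi$ on $\mu^+$. Convexity gives $\Delta(\omega\mu)\le2\mathbb E\Delta(\mu')$. If the premise of (11) holds for $\omega\mu$, the expected gain is at least $c/2$, and we are done.

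Otherwise, consider any outcome with a rejection. View its cut $s$ as a function on $\mathbb R^m$ through $\Pi_i$, scaled so that $\mathbb E_\mu|s|=1$. Then $s\in\mathcal C(\mu')$. By (8), the displacement $\pm e$ changes $s$ by at most $1/4$. Hence (9) gives $\mathbb E_\mu[\omega s]<1/4$.

Suppose that neither the premise of (11) nor that of (12) held for $\mu'$. Then $\mathbb E_\mu s\ge0.81$, so the negative part satisfies $\mathbb E_\mu s_-\le0.1$. This gives the contradiction
$$\mathbb E_\mu[\omega s]=\mathbb E_\mu[\omega|s|]-2\mathbb E_\mu[\omega s_-]\ge0.9-0.6>\tfrac14 .$$
Thus the expected gain is at least $c(1-\bar\pi)$. The test is nonfinal with probability at most $2(1-\bar\pi)$. □

**Lemma 5.** *If the instance is drawn from the prior, Algorithm 1 gives up with probability at most $1/2$.*

**Proof.** For the analysis, reveal each test in two stages: first whether it is final, then everything else. Let $Z$ be the conditional mean of $Y$ in this filtration, stopped when the algorithm ends. By Lemma 3(ii), each stored center $w_i$ equals $\Pi_iZ$ at a stopping time.

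Condition on the start of a block, and fix a Euclidean seminorm $\nu$. By (6), $\nu(Y-z)$ never exceeds $(m/\tau)^C$ times its mean. Integrating Doob's weak maximal inequality gives $\mathbb E\max\nu(Z-z)\le C\Lambda\mathbb E_\mu\nu(\tilde Y)$. Thus (3) yields, for increments $\Delta Z$ over disjoint intervals between stopping times,
$$\mathbb E\Big(\sum\nu(\Delta Z)^2\Big)^{1/2}\le C\Lambda\,\mathbb E_\mu\nu(\tilde Y).\tag{13}$$

Suppose scenario $i$ has $f_i$ forced visits in the block. The $j$th follows a displacement larger than $D_i\ge j/2$ since $w_i$ was stored. These intervals are disjoint, so $cf_i^3\le\sum|\Pi_i\Delta Z|_i^2$. We also have $\mathbb E_\mu|\tilde Y_i|\le2(\hat z_i^b+\tau)$. By (13), Lemma 2(ii) and Jensen's inequality,
$$\mathbb Ef_i\le C(d_i\Lambda^2)^{2/3}.$$

The random visits of all scenarios also occupy disjoint intervals. Let $R_i:=(\sum|v|_i^2)^{1/2}$ for scenario $i$, including the increment of an interrupted visit if there is one. By the Cauchy–Schwarz inequality,
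$$\sum_iR_i\le\sqrt N\Big(\sum\|A_0\Delta Z_x\|^2\Big)^{1/2}+\sum_i\frac{(\sum(\Delta Z_i)^2)^{1/2}}{\hat z^b_i+\tau},$$
where $A_0$ is taken at the start of the block and the inner sums run over all random visits. Hence $\mathbb E\sum_iR_i\le C\Lambda^2(n\sqrt N+N)$.

The moves of one scenario are martingale differences. By (3), the expected maximal norm of their partial sums is at most $C\mathbb ER_i$. Slow visits are counted by Lemma 4.

Consequently, the last values of $\sum_iD_i$, summed over all blocks, have expectation at most $C\Lambda^3Q$. The same bound holds for the total number of initial visits, forced visits and nonfinal tests. There are at most $(B+1)H$ random visits. For large $C_2$, Markov's inequality completes the proof. □

The next lemma does not require the prior to be correct.

**Lemma 6.** *For every instance, the probability that Algorithm 1 returns a point violating*
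$$h(\bar x)+\sum_ip_iW_i(T_i\bar x)\le(1+\delta)\lambda+11\tau\tag{14}$$
*is at most $\tau$.*

**Proof.** Fix the instance, a scenario $i$ and a block $b$. All probabilities now refer to the algorithm's own randomness.

Suppose $i$ is selected at step $t$. Let $\tilde v_t$ be its move if the visit is completed and the move has norm at most the value of $D_i$ at selection. Otherwise let $\tilde v_t$ be the previously stored center minus $\Pi_iz^t$. By Step 2 and Lemma 3(i),
$$|\tilde v_t|_i\le D_i,\qquad\Pi_iz^t+\tilde v_t\in K_i .$$

Call the visit *regular* if it is completed, is not slow, and its move obeys this norm bound. Call it *good* if, in addition, (10) holds. Conditionally on the past and on selecting $i$, let $a_t$ be the mean of $\tilde v_t$ and let $\beta_t$ be the probability of a good visit. These quantities are defined whether or not $i$ is actually selected. Convexity gives
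$$\Pi_iz^t+a_t+\beta_t\big(y,\tfrac\delta2(z^t_i+\tau)\big)\in K_i\tag{15}$$
whenever $\|y\|_i\le\delta/(640\Lambda)$ in the metric at step $t$.

Fix a value $D$ and consider the steps with $D_i=D$. Put $U_t:=\tilde v_t/D$ at such a step if $i$ is selected, and $U_t:=0$ otherwise. All these visits, except possibly the last, leave $D_i$ unchanged. Therefore
$$\Big|\sum U_t\Big|_i\le3,\qquad\sum|U_t|_i^2\le2 ,$$
and at most $D+1$ of the visits are irregular.

At these steps, $\mathbb E_{t-1}U_t=\kappa a_t/H$. Lemma 1(ii) bounds the norm of $H^{-1}\sum a_t$ over them by $C\Lambda/\kappa$. Lemma 1(i) gives the same bound for $H^{-1}$ times the sum of the conditional probabilities of irregularity.

There are at most $C\Lambda$ values of $D$. Sum over them and use Lemma 3(iii). The block averages of $a_t$ and $\beta_t$ then satisfy
$$|\bar a^b|_i\le C\Lambda^2/\kappa\le\frac{\delta}{2560\Lambda},\qquad\bar\beta^b\ge\frac12 .\tag{16}$$
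For large $C_0$, a union bound gives (16) for all scenarios and completed blocks, except with probability $\tau$.

We now cancel each block's error with the margin of the preceding block. Let $\bar a^b_y$ be the first $d_i$ coordinates of $\bar a^b$. In block $b<B$, use (15) with
$$y=-2\bar a_y^{b+1}/\bar\beta^b .$$
This is allowed by (16), since the norms $\|\cdot\|_i$ are nondecreasing. In block $B$, use $y=0$.

Average (15) within blocks, and then across blocks with weights $\alpha_b$. The errors in the first $d_i$ coordinates telescope to $\alpha_0\bar a_y^0$, whose Euclidean norm is at most $3\alpha_0\le\tau$. The last coordinate of $\bar a^b$ is at most $\frac\delta2(\hat z^b_i+\tau)$. Hence
$$W_i(T_i\bar x)\le\sum_b\alpha_b\Big[\bar z_i^b+\tfrac\delta2(\bar z_i^b+\hat z_i^b)\Big]+11\tau .$$
Multiply by $p_i$, sum, and use (5), the convexity of $h$, and $h\ge0$. □

We can now remove the prior.

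**Lemma 7.** *There is a randomized procedure, using no prior and at most $C\Lambda^7Q/\delta$ calls, with the following properties.*

*(i) On every instance, it returns a point violating (14), with $13\tau$ in place of $11\tau$, with probability at most $\tau$.*

*(ii) On every instance with $F_*\le\lambda$, it gives up with probability at most $1/2$.*

**Proof.** Partition $X$ into finitely many cells of diameter at most $\tau$. Replace the output by a fixed $\tau$-minimizer of $h$ in its cell, at a cost of $2\tau$. Algorithm 1 is then a mixture of deterministic decision trees from a finite set that does not depend on the prior.

The mixtures satisfying (i) form a compact convex set. The instances with $F_*\le\lambda$ induce only finitely many patterns of which trees give up. By Lemmas 5 and 6, every distribution on these patterns admits a mixture in that set which gives up with probability at most $1/2$. The minimax theorem provides one mixture that works for all patterns. □

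**Theorem 1.** *Under the assumptions of Section 2, let $0<\varepsilon\le M$ and $0<\delta\le\frac12$. There are randomized methods which, with probability at least $0.9$, return a point $\hat x$ such that*

*(i) $F(\hat x)\le(1+\eta)F_*+\zeta+\varepsilon$, using $\tilde O(n\sqrt N+Nn^{2/3})$ calls;*

*(ii) $F(\hat x)\le(1+\eta)(1+\delta)F_*+\zeta+\varepsilon$, using $\tilde O\big((n\sqrt N+\sum_id_i^{2/3})/\delta\big)$ calls.*

*Here $\tilde O$ hides a fixed power of $\log(2nNM/\varepsilon)$ in (i), and of $\log(2nNM/(\varepsilon\delta))$ in (ii).*

**Proof.** (ii) Keep $M=1$ and take $\tau=c\varepsilon$. Bisect on $\lambda\in[\min h,\min h+1]$ down to length $\tau$, starting with a minimizer of $h$ as the incumbent. At each level, run Lemma 7 up to $C\log(1/\tau)$ times. If a point is returned, keep it and lower the upper end of the interval. Otherwise raise the lower end.

With probability at least $0.9$, all returned points satisfy their guarantees and no level $\lambda\ge F_*$ is abandoned. The last upper end is then at most $F_*+\tau$. The claim follows from
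$$F(x)\le(1+\eta)\Big(h(x)+\sum_ip_iW_i(T_ix)\Big)+\zeta .$$

(i) Split the scenarios into $G:=\min\{N,n\}$ nonempty groups $J_j$ of size at most $\lceil N/G\rceil$. Let $P_j$ be the total probability of $J_j$. For a level $\lambda$, form a new problem in $(x,u)\in\mathbb R^n\times[0,1]^G$. Its known term is the indicator of $\{h(x)+\sum_jP_ju_j\le\lambda\}$. Its scenarios have probabilities $P_j$ and functions
$$\tilde V_j:=\Big(\sum_{i\in J_j}\frac{p_i}{P_j}V_i(T_ix)-u_j\Big)_+,\qquad\tilde W_j:=\sum_{i\in J_j}\frac{p_i}{P_j}W_i(T_ix)-u_j .$$
Call all members of a group with target $+\infty$, average their cuts and subtract $u_j$. After rescaling by polynomial factors, this is an oracle satisfying (4).

The new optimal value is zero whenever $F_*\le\lambda$. Apply Lemma 7 at level zero with $\delta=\frac12$. Its guarantee implies $h(\hat x)+\sum_ip_iW_i(T_i\hat x)\le\lambda+C\tau$, with no multiplicative loss. The dimension is at most $2n$, so the number of original calls is
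$$\lceil N/G\rceil\cdot\tilde O(n\sqrt G+Gn^{2/3})=\tilde O(n\sqrt N+Nn^{2/3}).$$
Bisect on $\lambda$ as before. □

## 5. A Matching Lower Bound

**Theorem 2.** *Let $N\ge2$, $1\le d\le n$, $\eta\in(0,1]$, $\zeta=0$ and $\Lambda:=\log(2dN)$. There is a family of problems (1), with $d_i=d$, $p_i=1/N$, $F_*=1$ and $\log M\le C\Lambda^2$, with the following property. Any randomized method that returns $F(\hat x)<100$ with probability at least $2/3$, for every member and every oracle satisfying (2), needs at least*
$$c\,\eta^2\Lambda^{-4}\big(d\sqrt N+Nd^{2/3}\big)$$
*calls in the worst case.*

**Proof.** Let every $T_i$ select the first $d$ coordinates, and let $h$ be the indicator of the unit ball. We work in $\mathbb R^d$. Put $R:=c_0\eta^2d/\Lambda^4$, with $c_0$ small.

If $R<1$, it suffices to prove a bound of $N/10$. Take $V_i\equiv1$, except for one random scenario equal to $1+100N(1\pm x_1)$ with a random sign. With fewer than $N/10$ calls, a method misses this scenario and returns $F(\hat x)\ge100$ with probability at least $0.45$.

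Now let $R\ge1$ and $k:=\lfloor\max\{R/\sqrt N,R^{2/3}\}\rfloor$. Then $k\sqrt{\min\{N,k\}}\le R$. With large constants $C$, set
$$\vartheta:=C\sqrt{\Lambda/d},\qquad\bar m:=C\Lambda\max\{1,k/N\},\qquad r:=\lceil\log_2(100N)\rceil,$$
$$\beta:=\frac\eta{8r},\qquad\rho:=\frac\vartheta\beta,\qquad\alpha:=\frac{\beta}{\vartheta\sqrt{2\bar m}} .$$

*The functions.* Draw a uniformly random orthonormal system $a_1,\dots,a_k$. Put $b_j:=k^{-1/2}(a_1+\dots+a_j)$, with $b_0=0$. Define the links
$$\varphi_0(x):=k^{-1/2}-\langle a_1,x\rangle,\qquad\varphi_l(x):=\langle a_l-a_{l+1},x\rangle\quad(0<l<k).$$
Fix disjoint sets $I_0,I_1$ of $\lfloor N/2\rfloor$ scenarios. Give link $l$ an independent uniform owner $\sigma(l)\in I_{l\bmod2}$. By Chernoff's bound, with probability at least $0.99$ no scenario owns more than $\bar m$ links. Define
$$g_{i,j}(x):=\operatorname{dist}\big(x,\operatorname{conv}\{b_0,\dots,b_j\}\big)+\alpha\max_{0\le j'\le j}\ \sum_{l<j',\ \sigma(l)=i}\varphi_l(x),$$
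and $V_i:=(1+g_{i,k}/\rho)^r$. These functions are convex and at least 1, and they all equal 1 at $b_k$. Their values and slopes on the unit ball are at most $e^{C\Lambda^2}$.

*The oracle.* It keeps a counter $j$, initially zero. On a call to scenario $i$ at $x$, it first increases $j$ if $j<k$ and $i=\sigma(j)$. Afterwards, by parity, $i$ does not own link $j$.

Let $\psi$ be a tangent of $g_{i,j}$ at $x$, lowered by $\vartheta$. The oracle returns the tangent of $(1+\psi/\rho)_+^r$ at $x$. If this answer would violate (2), it returns an exact tangent of $V_i$ instead.

Consider the run without such replacements. Given $\sigma$ and everything revealed so far, $a_{j+1},\dots,a_k$ is a uniform orthonormal system in the complement of $E_j:=\operatorname{span}\{a_1,\dots,a_j\}$. This complement has dimension at least $d/2$. A uniform unit vector in it has inner product exceeding $\vartheta$ in absolute value with a fixed unit vector with probability at most $2e^{-d\vartheta^2/4}$.

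Let $u$ be the subgradient of the distance term used in $\psi$. A union bound shows that, with probability at least $0.95$, the following hold at each of the first $kN$ calls and for all $j'>j$:
$$|\langle u,b_{j'}-b_j\rangle|\le\vartheta,\qquad\Big|\sum_{j<l<j',\ \sigma(l)=i}\varphi_l(x)\Big|\le\vartheta\sqrt{2\bar m}\,\operatorname{dist}(x,E_j).$$
We include in this event the bound $|\langle a_k,\hat x\rangle|\le\vartheta$ if the run ends with $j<k$.

The tangent of the distance term is $\langle u,\cdot\rangle-\max_{l\le j}\langle u,b_l\rangle$, with $\|u\|\le1$. So the first inequality gives $\psi\le g_{i,k}$ everywhere, and the answer $\ell$ is a minorant of $V_i$.

Since $\operatorname{dist}(x,E_j)\le g_{i,j}(x)$, the second inequality gives $g_{i,k}(x)\le(1+\beta)g_{i,j}(x)$. Hence
$$\frac{V_i(x)}{\ell(x)}\le\Big(\frac{1+\beta}{1-\beta}\Big)^r\le1+\eta .$$
On this event, therefore, no answer is replaced.

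*The number of calls.* In the run without replacements, answers reveal nothing about $\sigma(j)$ except which scenarios have been tried unsuccessfully. Conditionally on the past, the time needed to increase $j$ stochastically dominates a uniform variable on $\{1,\dots,\lfloor N/2\rfloor\}$. A sum of $k$ independent such variables is symmetric about its mean. So after at most $k\lfloor N/2\rfloor/2$ calls, we have $j<k$ with probability at least $1/2$.

With probability at least $0.45$, we therefore have
$$\sum_{l<k}\varphi_l(\hat x)=k^{-1/2}-\langle a_k,\hat x\rangle\ge\tfrac12k^{-1/2}.$$
There are at most $\min\{N,k\}$ owners, so some scenario satisfies
$$\frac{g_{i,k}(\hat x)}\rho\ge\frac{\beta^2}{2\vartheta^2\sqrt{2\bar mk}\,\min\{N,k\}}\ge\frac{c\,\eta^2d}{\Lambda^{7/2}\,k\sqrt{\min\{N,k\}}}\ge1 ,$$
provided $c_0$ is small enough. Then $F(\hat x)\ge2^r/N\ge100$. By averaging, some fixed instance causes failure with probability at least $0.45$. Finally, $k\lfloor N/2\rfloor/2\ge c(R\sqrt N+NR^{2/3})$, which gives the stated bound. □

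Fix $\eta\in(0,1]$, and take $\zeta=0$ and $\varepsilon=1$. With $d=n$, Theorem 2 matches Theorem 1(i) up to logarithmic factors for all $n$ and all $N\ge2$. For fixed $\delta$ and $d_i=d$, it matches Theorem 1(ii) whenever $N\ge n^2/d^{4/3}$.

## 6. Conclusions

For scenario oracles with a fixed positive relative tolerance, the randomized complexity of problem (1) is $\tilde\Theta(n\sqrt N+Nn^{2/3})$. Evaluating every scenario at every step of a cutting-plane method thus wastes a factor of about $\min\{\sqrt N,n^{1/3}\}$.

Two questions are not settled here. One is whether the same number of calls can be achieved in polynomial time. The other is the optimal number of calls for exact oracles, to which Theorem 1 applies but Theorem 2 does not.
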